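\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,enumitem,hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\1}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cN}{\mathcal N}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\inn}{\mathrm{in}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\tp}{^{\mathsf T}}
\newcommand{\scp}[2]{\langle #1,#2\rangle}
\newcommand{\tW}{\widetilde W}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\begin{document}
\title[Exact risk curves for Adam and RMSprop]{Exact risk curves for the Adam and RMSprop optimizers\\ in high dimensions}
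\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Convergence theorems for Adam and RMSprop give upper bounds for the error. Recent bounds are uniform in the regularization parameter $\eps$ and the second moment parameter $\beta$, but they grow with the dimension and do not show how the error really depends on the hyperparameters.

We determine this dependence exactly for learning problems with high-dimensional Gaussian inputs and non-diagonal covariance. These include generalized linear models and neural networks of fixed width and depth. The risk of unmodified mini-batch Adam follows a deterministic differential equation, which the hyperparameters enter through a single random matrix. When only the input layer is trained, the loss needs no smoothness and the gradients need only a moment of some positive order. If they have all moments, a polynomial approximation rate holds uniformly in $\beta\in[0,1)$ and $\eps\ge0$.

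Two examples show what becomes of the memory error of order $(1-\beta)^2$ in the known bounds. In least squares it vanishes, even for skewed noise of infinite variance. In single-index models the effect behind it is useful: one pass of Adam finds the hidden direction from $O(d)$ samples for link functions of arbitrarily large information exponent $k$, for which online SGD is known to need order $d^{k-1}$ samples.

The main tool is a total variation comparison, carried out for one or two coordinates at a time, which needs no continuity of the update rule.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Large neural networks are mostly trained by Adam \cite{Adam}, which adds momentum to RMSprop \cite{RMS}. The user has to choose
\begin{itemize}
\item the learning rates $\gamma_n$ and the batch size $M$,
\item the momentum parameter $\alpha$ and the second moment parameter $\beta$, and
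\item the regularization parameter $\eps$,
\end{itemize}
and would like to know what error results from this choice.

Dereich and Jentzen \cite{DJ26} point out that an estimate whose constants explode as $\eps\to0$ or $\beta\to1$ says nothing at the default values. For RMSprop they prove an estimate without this defect. Under a Polyak--\L ojasiewicz inequality, with bounded and non-degenerate gradients, the stopped error is at most an exponentially decaying term plus $C_0\gamma_n+C_1(1-\beta)^2$. Their constants $C_0,C_1$ are independent of $\beta$ and $\eps$, but they carry the dimension as a factor. Moreover, an upper bound cannot decide which of two choices of hyperparameters is better, or whether the memory term $C_1(1-\beta)^2$ reflects actual harm.

In this work we compute the error itself, in high dimensions, for the standard Gaussian models of supervised learning.

\subsection{The Adam method and the learning problem}

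Fix $p,M\in\N$, $q\in\N_0$, a random variable $\xi$ in a measurable space $\mathcal U$, and a measurable map
\[
s=(s^\inn,s^\out)\colon\R^p\times\R^q\times\mathcal U\to\R^p\times\R^q,
\]
the \emph{signal}. We assume that there is $\rho>0$ such that for every $r>0$, with $y\sim\cN(0,rI_p)$ independent of $\xi$,
\begin{equation}\label{eq:signal}
\sup_{|b|\le r}\E|s(y,b,\xi)|^\rho<\infty,\qquad
\sup_{|b|,|b'|\le r,\ b\ne b'}\frac{\E|s(y,b,\xi)-s(y,b',\xi)|}{|b-b'|}<\infty .
\end{equation}
The second condition is void for $q=0$. We call $s$ \emph{light-tailed} if the first condition holds for every $\rho$.

The parameters are an input layer $W\in\R^{d\times p}$ and a vector $b\in\R^q$. Let $x_{n,\mu}\sim\cN(0,K)$ and the copies $\xi_{n,\mu}$ of $\xi$ be independent, for $n\in\N$ and $\mu\le M$. With $y_{n,\mu}=W_{n-1}\tp x_{n,\mu}$, the stochastic gradients are
\[
G_n=\frac1M\sum_{\mu}x_{n,\mu}\,s^\inn(y_{n,\mu},b_{n-1},\xi_{n,\mu})\tp,\qquad
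G_n^\out=\frac1M\sum_{\mu}s^\out(y_{n,\mu},b_{n-1},\xi_{n,\mu}).
\]
For a loss $\ell(W\tp x,b,\xi)$ the signal is the gradient of $\ell$. Directions on which the labels depend are stored as additional columns of $W$ with zero signal. In a neural network, $b$ collects the biases and all later layers.

The Adam direction is, entrywise and with $0/0=0$,
\[
u_n=\frac{1}{\eps+\sqrt{\hat v_n}}\;\frac{1-\alpha}{1-\alpha^n}\sum_{k=1}^n\alpha^{n-k}G_k,\qquad
\hat v_n=\frac{1-\beta}{1-\beta^n}\sum_{k=1}^n\beta^{n-k}G_k^2 ,
\]
and $u_n^\out$ is formed from $(G_k^\out)$ in the same way. The iteration is
\begin{equation}\label{eq:update}
W_n=W_{n-1}-\gamma_nu_n,\qquad b_n=b_{n-1}-\gamma_nu_n^\out,\qquad\gamma_n=\eta(n/d)/d .
\end{equation}
The choice $\alpha=0$ gives RMSprop as in \cite{DJ26}, and $\alpha=\beta=\eps=0$ gives signSGD.

Throughout we fix $\kappa\ge1$, $T>0$ and $\bar\alpha\in(0,1)$, and we assume the following.
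\begin{enumerate}[label=(\alph*)]
\item $d\ge3$ and $\kappa^{-1}I\preceq K\preceq\kappa I$.
\item $\beta\in[0,1)$, $0\le\alpha\le\bar\alpha\sqrt\beta$ and $\eps\ge0$. If $q\ge1$, then $\eps>0$.
\item The schedule $\eta\colon[0,\infty)\to[0,\kappa]$ is $\kappa$-Lipschitz.
\item $b_0$ is deterministic. $W_0$ is independent of the data, and its entries $w$ are independent and centered with $\E e^{dw^2/\kappa}\le2$.
\end{enumerate}
We write $|\cdot|$ for the Euclidean or Frobenius norm, $|\cdot|_4$ and $|\cdot|_\infty$ for entrywise norms, and $\|\cdot\|$ for the operator norm. The $i$-th row of $W$ is $W^{(i)}\in\R^p$. Since the inputs are Gaussian, the risk after $n$ steps is a function of $b_n$ and
\[
Q_n=W_n\tp KW_n .
\]

\subsection{Main result: The high-dimensional limit of Adam}

Let $Q\in\R^{p\times p}$ be positive definite and $b\in\R^q$. The \emph{decoupled model} consists of independent variables $y_{k,\mu}\sim\cN(0,Q)$, $z_{k,\mu}\sim\cN(0,K)$ and $\xi_{k,\mu}$, for $k\in\Z$ and $\mu\le M$. Put, entrywise,
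\begin{equation}\label{eq:Xi}
g_k=\frac1M\sum_\mu z_{k,\mu}s^\inn(y_{k,\mu},b,\xi_{k,\mu})\tp,\quad
v_n=(1-\beta)\sum_{k\le n}\beta^{n-k}g_k^2,\quad
\Xi=\sum_{n=0}^\infty\frac{(1-\alpha)\alpha^n g_0}{\eps+\sqrt{v_n}} .
\end{equation}
Thus $\Xi\in\R^{d\times p}$ is the total displacement caused by batch $0$. Define $\Xi^\out$ in the same way from $M^{-1}\sum_\mu s^\out(y_{k,\mu},b,\xi_{k,\mu})$. We obtain linear operators $\cA,\Sigma$ on $\R^{d\times p}$ and a vector $h$, all functions of $(Q,b)$:
\begin{equation}\label{eq:coeff}
\begin{gathered}
(\cA W)^{(i)}=A_i\,(KW)^{(i)},\qquad
A_i=\frac1{K_{ii}}\E\Bigl[\Xi^{(i)}\sum_\mu z_{0,\mu}^{(i)}y_{0,\mu}\tp\Bigr]Q^{-1},\\
\Sigma=\E[\Xi\otimes\Xi],\qquad h=\E[\Xi^\out].
\end{gathered}
\end{equation}
The limit equation describes a positive semidefinite operator $S_t$ on $\R^{d\times p}$ and a vector $\bar b_t$:
\begin{equation}\label{eq:ode}
\dot S_t=-\eta(t)(\cA S_t+S_t\cA\tp)+\frac{\eta(t)^2}d\,\Sigma,\qquad
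\dot{\bar b}_t=-\eta(t)h,\qquad S_0=\E[W_0\otimes W_0],\quad\bar b_0=b_0 .
\end{equation}
The coefficients are evaluated at $(\bar Q_t,\bar b_t)$, where $(\bar Q_t)_{jj'}=\sum_{i,i'}K_{ii'}(S_t)_{(i,j),(i',j')}$. They are locally Lipschitz by Lemma~\ref{le:lip}, so solutions exist locally and are unique if $\bar Q_0\succ0$. We call a solution \emph{regular} if $\kappa^{-1}I\preceq\bar Q_t\preceq\kappa I$ and $|\bar b_t|\le\kappa$ on $[0,T]$.

A \emph{test operator} is a deterministic symmetric operator $H$ on $\R^{d\times p}$ with $\|H\|\le1$. We set
\[
\err(H)=\E\Bigl[1\wedge\max_{n\le Td}\Bigl(\bigl|\scp{W_n}{HW_n}-\tr(HS_{n/d})\bigr|+|b_n-\bar b_{n/d}|\Bigr)\Bigr].
\]
The entries of $Q_n/\kappa$ are of the form $\scp{W_n}{HW_n}$.

\begin{theorem}[High-dimensional limit of Adam]\label{thm:main}
There is $C$, depending only on $s$, the law of $\xi$, and $M,\kappa,T,\bar\alpha,\beta,\eps$, with the following property. If \eqref{eq:ode} has a regular solution, then for every test operator $H$
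\[
\err(H)\le C\Bigl(\frac{\ln d}{1-\beta}\Bigr)^{C}d^{-1/4}.
\]
If $q=0$, then $C$ does not depend on $\eps\in[0,\infty)$. If in addition $s$ is light-tailed, then $C$ does not depend on $\beta$ either.
\end{theorem}

When $\beta$ is very close to one, $\hat v_n$ concentrates, but it may lag behind the parameters. In this regime we replace $\Xi$ in \eqref{eq:coeff} at time $t$ by
\begin{equation}\label{eq:long}
\Xi^{(i)}=\frac{g_0^{(i)}}{\eps+\sqrt{K_{ii}\bar v_t}},\qquad
\bar v_t=\frac{\int_0^t\beta^{d(t-r)}\sigma^2(\bar Q_r)\,dr}{\int_0^t\beta^{d(t-r)}\,dr},\qquad
\sigma^2(Q)=\frac{\E[s^\inn(y_{0,1},\xi)^2]}M\in\R^p .
\end{equation}

\begin{theorem}[Long memory]\label{thm:long}
Let $q=0$, let $s$ be light-tailed and let $a>0$. There are $c,C>0$, depending only on $s$, the law of $\xi$, and $a,M,\kappa,T,\bar\alpha$, with the following property. If $1-\beta\le d^{-a}$ and the system \eqref{eq:ode}, \eqref{eq:long} has a regular solution, then $\err(H)\le Cd^{-c}$ for every test operator $H$.
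\end{theorem}

For small $a$, Theorem~\ref{thm:main} gives a polynomial rate whenever $1-\beta\ge d^{-a}$. For $q=0$ and light tails, the two theorems therefore determine the dynamics up to $Cd^{-c}$, with $c$ and $C$ \emph{independent of $\beta\in[0,1)$ and $\eps\ge0$}.

Each entry of $\Xi$ in \eqref{eq:Xi} is an odd, nondecreasing and bounded function of the corresponding entry of $g_0$. So in high dimensions Adam acts like a method without momentum that rescales each gradient entry and clips it softly. The clipping level grows as $\beta\to1$.

The theorems are restricted to Gaussian inputs, fixed $p,q,M$, and $O(d)$ steps. They do not contain the bound of \cite{DJ26}, which allows other distributions and all $n$. We do not claim that the exponent $1/4$ is optimal.

\subsection{Example: Least squares has no memory error}

Consider the loss $\frac12(\scp x\theta-Y)^2$ with $Y=\scp x{\theta_*}+\xi$. This is the case $p=1$, $q=0$, $W=\theta-\theta_*$, $s(y,\xi)=y-\xi$, and $Q_n$ is the squared prediction error. We write $R_t=\bar Q_t$ and $\mathsf D=\operatorname{diag}(K_{11},\dots,K_{dd})$.

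\begin{theorem}[Least squares]\label{thm:ls}
Assume $\P(\xi\ne0)>0$ and $\E|\xi|^\rho<\infty$ for some $\rho>0$. Let $\beta>0$, $\eps\in[0,1]$, $R_0\in[\kappa^{-1},\kappa]$, and let $\eta\in(0,1]$ be constant. There are $c,C>0$, independent of $d,\eps,\eta$, such that \eqref{eq:ode} has a global solution with
\begin{equation}\label{eq:ls}
\min\{R_0,c\eta^2\}\le R_t\le R_0e^{-c\eta t}+C\eta\qquad(t\ge0).
\end{equation}
Hence Theorem~\ref{thm:main} applies for every $T$, after enlarging $\kappa$. If $\eps=0$, then
\[
\cA=\mathsf a(R)\,\mathsf D^{-1/2}K,\qquad\Sigma_{ii'}=\Psi_R\bigl(K_{ii'}/\sqrt{K_{ii}K_{i'i'}}\bigr)
\]
with scalar functions $\mathsf a,\Psi$ that do not depend on $d$ or $K$, and every equilibrium satisfies
\begin{equation}\label{eq:equil}
R=\gamma\,\frac{\Psi_R(1)}{2\,\mathsf a(R)}\sum_{i=1}^d\sqrt{K_{ii}},\qquad\gamma=\eta/d .
\end{equation}
\end{theorem}

The bound \eqref{eq:ls} has no term $(1-\beta)^2$ and needs no largeness of $\beta$. The noise may be skewed and need not have a mean.

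\subsection{Example: The memory effect overcomes the information exponent}

Let $K=I$, let $\theta_*$ be uniform on $\{\pm d^{-1/2}\}^d$, and let
\[
Y=\sigma_*(\zeta,\xi),\qquad\zeta=\scp x{\theta_*}.
\]
We assume that $\sigma_*(r\zeta,\xi)$ has all moments for every $r>0$. The \emph{information exponent} is the least $k\ge1$ with $\E[Y\mathrm{He}_k(\zeta)]\ne0$, where $\mathrm{He}_k$ is the $k$-th Hermite polynomial. For $k\ge3$, online spherical SGD needs order $d^{k-1}$ samples to find $\theta_*$ \cite{BGJ21}, and the lower bound for correlational statistical queries corresponds to $d^{k/2}$ samples \cite{DLS}.

Let $f\in C^2(\R^p\times\R^q)$, where $f$ and its derivatives up to order two grow at most polynomially in the first argument, locally uniformly in the second. We train all parameters of the network $f(W\tp x,b)$ by Adam on the loss $\frac12(f-Y)^2$. The entries of $W_0$ are independent $\cN(0,\varsigma^2/d)$. We assume $\partial_{y_j}f(0,b_0)\ne0$ for all $j\le p$. Networks of any depth with $\tanh$ activation and generic $b_0$ qualify.

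\begin{theorem}[Recovery from $O(d)$ samples]\label{thm:index}
Fix $\alpha,\beta,M$, and assume $\E[(Y-f(0,b_0))^r\zeta]\ne0$ for some odd $r$. There is a set $\mathcal E\subset(0,\infty)$ without accumulation points in $(0,\infty)$ such that the following holds. For every $\eps\in(0,\infty)\setminus\mathcal E$ and $\delta>0$ there are constants $\varsigma,\eta,T>0$, independent of $d$, for which the columns $w_1,\dots,w_p$ of $W_{\lfloor Td\rfloor}$ satisfy
\[
\lim_{d\to\infty}\P\Bigl(\min_{j\le p}\frac{|\scp{w_j}{\theta_*}|}{|w_j|}\ge1-\delta\Bigr)=1 .
\]
Moreover, for every $k$ there is a bounded link of information exponent at least $k$ for which, if $f(0,b_0)=0$, the conclusion holds with $\mathcal E=\emptyset$ for all $\alpha,\beta,M$.
\end{theorem}

The hypothesis holds for $Y=\mathrm{He}_k(\zeta)$ with odd $k$ and $f(0,b_0)=0$, because $\E[\mathrm{He}_k^3\,\zeta]=3k\,\E[\mathrm{He}_k^2\mathrm{He}_{k-1}]>0$. The drift towards $\theta_*$ arises from the dependence of $\hat v_n$ on the gradients in the numerator. This dependence is also the source of the memory term in \cite{DJ26}. If $\E[Y\zeta]=0$, the initial drift \eqref{eq:lambda} tends to zero as $\beta\to1$. The theorem concerns the direction $\theta_*$ and makes no claim about the final risk.

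\subsection{Short literature review and key novelty of this work}

For upper bounds and counterexamples for Adam see \cite{Reddi,Defossez,Zhang}. In fixed dimension and with small learning rates, Adam follows the Adam vector field of \cite{DJ24}; our $h$ is an instance of it. The resulting bias, and its absence under symmetric noise, are studied in \cite{DDJW,DDJ}. A symmetry of this kind, supplied by the inputs, underlies Theorem~\ref{thm:ls}. The diffusion limits of \cite{Malladi} let $\beta\to1$ with the learning rate. Wide networks are treated in \cite{YL}, for a bounded number of steps, and in \cite{Gao}.

Deterministic high-dimensional limits for SGD go back to Saad and Solla \cite{SS}. Rigorous general versions are given in \cite{BGJ22,CPPS}. They were extended to scalar adaptive step sizes and to momentum in \cite{HighLine,JJS}. The closest work is that of Xiao, Marshall, Agarwala and Paquette \cite{XMAP}. They derive the risk curve of signSGD for least squares and end with a conjecture on an extension to Adam. For $\alpha=\beta=\eps=0$, our $\Sigma$ reduces to their covariance $\frac2\pi\arcsin(K_{ii'}/\sqrt{K_{ii}K_{i'i'}})$. To the best of our knowledge, Theorem~\ref{thm:main} is the first such limit for Adam or RMSprop with fixed $\beta\in(0,1)$.

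It is known that a nonlinear transformation of the labels can lower the information exponent \cite{DPLB}. Such a transformation can be produced by reusing batches \cite{Dandi,LOSW} or by changing the loss \cite{JMS}. Theorem~\ref{thm:index} shows that Adam produces one by itself, in one pass and with the squared loss.

The difficulty in the proof is that $|u_n|$ is of order $\sqrt d$, while its conditional mean is needed up to $o(1)$. In addition, $u_n$ depends on the whole past and is discontinuous for $\eps=0$. The key observation is that row $i$ of $u_n$ sees the inputs only through the Gaussian vectors $(y_{k,\mu},x^{(i)}_{k,\mu})$, whose dimension is fixed. Their covariance changes slowly, so it can be frozen at a small cost in total variation. We then expand the Gaussian density instead of the update rule.

\subsection{Overview and structure of this work}

Section~\ref{sec:abstract} derives \eqref{eq:ode} from four abstract conditions on the updates. Section~\ref{sec:gauss} contains the Gaussian comparison that is used to check them. Section~\ref{sec:memory} shows that Adam forgets old gradients and that the coefficients are Lipschitz. Section~\ref{sec:combine} proves Theorems~\ref{thm:main} and~\ref{thm:long}, and Section~\ref{sec:examples} treats the two examples.

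\subsection{Use of large language models}

This article, including its proofs, was written by a large language model.

\section{The abstract recursion estimate}\label{sec:abstract}

This section reduces the limit theorem to estimates for the conditional moments of the updates over short windows. We use three standard inequalities.
\begin{itemize}
\item Freedman \cite{Freedman}: if $X_k$ are real martingale differences with $|X_k|\le a$ and total conditional variance at most $V$, then $\P(|\sum X_k|\ge t)\le2e^{-t^2/(2V+2at)}$.
\item Azuma--Pinelis \cite{Pinelis}: if $X_k$ are martingale differences in a Hilbert space with $|X_k|\le a_k$, then $\P(|\sum X_k|\ge t)\le2e^{-t^2/(2\sum a_k^2)}$.
\item Hanson--Wright \cite{RV}: if $\|A\|\le1$, then $\P(|\scp{W_0}{AW_0}-\tr(AS_0)|\ge t)\le2e^{-cd\min\{t,t^2\}}$.
\end{itemize}

Let $(u_n,u_n^\out)$ be any process adapted to a filtration $(\cF_n)$ for which $W_0$ is $\cF_0$-measurable. Define $(W_n,b_n)$ by \eqref{eq:update} and write $\E_m=\E[\,\cdot\,|\cF_m]$. Let $\cA_t$, $\Sigma_t/d$ and $h_t$ be deterministic, bounded by $C_0$, and $C_0$-Lipschitz on $[0,T]$, in the operator, trace and Euclidean norm respectively. Let $(S_t,\bar b_t)$ solve \eqref{eq:ode} with these coefficients.

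Put $N=\lfloor Td\rfloor$ and $n_0=\lceil d^{1/8}\rceil$. Let $B\in\N$, $\Lambda\ge B\ge\ln d$, $\chi\in[d^{-1/4},1]$, $\delta\in(0,1]$, and let $\tau'$ be a stopping time. Define
\begin{gather*}
D_m=\max_{k\le m}\bigl(|Q_k-\bar Q_{k/d}|+|b_k-\bar b_{k/d}|\bigr),\qquad
\tau=\tau'\wedge\inf\{n\le N:D_n+|KW_n|_\infty>\delta\},\\
\Delta_m=\E_m\max_{k\le2B}|Q_{m+k}-Q_m|,\qquad
e_m=|KW_m|_4^2+\sqrt d\,\Delta_m+\chi .
\end{gather*}

\begin{prop}\label{prop:abstract}
Suppose that the entries of $u_n,u_n^\out$ are bounded by $\Lambda\sqrt{n_0}$ for $n\le n_0$. Suppose that for $n_0\le m\le N$ the following hold on $\{\tau>m\}$.
\begin{enumerate}[label=(\roman*)]
\item The entries of $u_n,u_n^\out$ are bounded by $\Lambda$ for $m<n\le m+3B$.
\item $|\E_mu_{m+B}-\cA_{m/d}W_m|+|\E_mu^\out_{m+B}-h_{m/d}|\le C_0D_m+\Lambda e_m$.
\item For $n=m+2B$ and every test operator $H$,
\[
\Bigl|\E_m\Bigl\langle u_n,H\Bigl(u_n+2\sum_{l=1}^{B-1}u_{n-l}\Bigr)\Bigr\rangle-\tr(H\Sigma_{m/d})\Bigr|\le d\,(C_0D_m+\Lambda e_m).
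\]
\item $\|\E_m[u_n\otimes u_n]\|\le\Lambda\sqrt d$ for $m+B\le n\le m+3B$.
\end{enumerate}
Then for every test operator $H$
\[
\P(\tau\le N)+\err(H)\le C\Lambda^{C_*}\chi/\delta+2\P(\tau'=\tau\le N),
\]
where $C_*$ is an absolute constant and $C$ depends only on $C_0,p,q,\kappa,T$.
\end{prop}

\begin{proof}
We write $\lesssim$ for an inequality up to a factor $C$ times an absolute power of $\Lambda$. We may assume that $\chi/\delta$ times any such factor occurring below is small, since otherwise the claim is trivial. By Gronwall's inequality the trace norm of $S_t$ is at most $C$. Hence $|W_m|\le C$ on $\{\tau>m\}$. There, for $m\ge n_0$, condition (i) gives $\Delta_m\lesssim d^{-1/2}$ and $e_m\lesssim1$.

\emph{Step 1. The matrix $Q_n$ moves by $o(d^{-1/2})$ in a window.}
Let $m\ge n_0+B$ and $m<k\le m+2B$. On $\{\tau>m-B\}$ we have $|W_{k-1}-W_{m-B}|\lesssim d^{-1/2}$ and $|u_k|\lesssim\sqrt d$. Therefore
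\[
|Q_k-Q_{k-1}|\lesssim d^{-1}\bigl(1+|W_{m-B}\tp Ku_k|\bigr).
\]
By (iv) at time $m-B$, the conditional mean of the right side is $\lesssim d^{-3/4}$. Thus
\begin{equation}\label{eq:Z}
Z:=d^{-1/2}\sum_{m=n_0+B}^N\1_{\{\tau>m\}}\Delta_m\qquad\text{satisfies}\qquad\E Z\lesssim d^{-1/4}.
\end{equation}

\emph{Step 2. A linear comparison process.}
Let $n_1=n_0+3B$. Put $\nu_k=0$ for $k\le n_1$ and $\nu_k=\1_{\{\tau>k-B\}}(u_k-\E_{k-B}u_k)$ for $k>n_1$. Define
\[
\Pi_{n,k}=(I-\gamma_n\cA_{n/d})\cdots(I-\gamma_{k+1}\cA_{(k+1)/d}),\qquad
\tW_n=\Pi_{n,0}W_0-\sum_{k\le n}\gamma_k\Pi_{n,k}\nu_k .
\]
The operators $\Pi_{n,k}$ are deterministic with $\|\Pi_{n,k}\|\le C$. Along each residue class modulo $B$, the $\nu_k$ are martingale differences. Let $V_k$ be $\cF_{k-B}$-measurable with $|V_k|\lesssim1$. By (i) and (iv), the terms $\gamma_k\scp{V_k}{\nu_k}$ are $\lesssim d^{-1/2}$ and have total conditional variance $\lesssim d^{-1/2}$. Freedman's inequality gives
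\begin{equation}\label{eq:freedman}
\Bigl|\sum_{k\le n}\gamma_k\scp{V_k}{\nu_k}\Bigr|\lesssim d^{-1/4}\qquad\text{with probability at least }1-d^{-10}.
\end{equation}

We use at most $Cd^2$ events of this probability, and from now on we work on their intersection. The Hanson--Wright and Azuma--Pinelis inequalities give $|W_0|\le C$ and $|\tW_n|\lesssim1$. The entries of $K\Pi_{n,0}W_0$ are sub-Gaussian of scale $Cd^{-1/2}$. Together with \eqref{eq:freedman} this yields, for all $n\le N$,
\begin{equation}\label{eq:deloc}
|K\tW_n|_\infty\lesssim d^{-1/4},\qquad|K\tW_n|_4^2\le|K\tW_n|_\infty|K\tW_n|\lesssim d^{-1/4}.
\end{equation}

\emph{Step 3. Quadratic forms of the comparison process.}
Let $H$ be the given test operator or one of those that describe the entries of $Q_n$. Then
\begin{align*}
\scp{\tW_n}{H\tW_n}={}&\scp{\Pi_{n,0}W_0}{H\Pi_{n,0}W_0}
-2\sum_{n_1<k\le n}\gamma_k\scp{\Pi_{n,k}\nu_k}{H\Pi_{n,k-B}\tW_{k-B}}\\
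&+\sum_{k,l\le n,\ |k-l|<B}\gamma_k\gamma_l\scp{\Pi_{n,k}\nu_k}{H\Pi_{n,l}\nu_l}.
\end{align*}
Write $H_k=\Pi_{n,k}\tp H\Pi_{n,k}$. The first term equals $\tr(H_0S_0)$ up to an error $\lesssim d^{-1/2}$. The second term is $\lesssim d^{-1/4}$. This follows from \eqref{eq:freedman}, where $V_k$ is set to zero if $\tW_{k-B}$ violates the norm bound of Step~2.

Let $n\le\tau$. For $n_1<k\le n$, condition (ii) gives $|u_k-\nu_k|\lesssim1$. For $|k-l|<B$ we have $\|\Pi_{n,k}-\Pi_{n,l}\|\lesssim d^{-1}$ and $|\gamma_k-\gamma_l|\lesssim d^{-2}$. So, up to an error $\lesssim d^{-1/2}$, the third term equals $\sum_{n_1<k\le n}X_k$, where
\[
X_k=\gamma_k^2\Bigl\langle u_k,H_k\Bigl(u_k+2\sum_{l=1}^{B-1}u_{k-l}\Bigr)\Bigr\rangle .
\]
The variables $\1_{\{\tau>k-2B\}}(X_k-\E_{k-2B}X_k)$ are $\lesssim d^{-1}$. By Azuma's inequality along residue classes modulo $2B$, their sum is $\lesssim d^{-1/2}$. We evaluate $\E_{k-2B}X_k$ by (iii). Finally,
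\[
\Bigl|\tr(H_0S_0)+\sum_{k\le n}\gamma_k^2\tr(H_k\Sigma_{k/d})-\tr(HS_{n/d})\Bigr|\le C/d,
\]
since this is the error of an Euler scheme for a linear equation with bounded Lipschitz coefficients. The terms with $k\le n_1$ contribute at most $Cn_1/d$. Altogether, for $n\le N\wedge\tau$,
\begin{equation}\label{eq:quad}
|\scp{\tW_n}{H\tW_n}-\tr(HS_{n/d})|\le\frac Cd\sum_{m<n}D_m+\frac{\Lambda_1}d\sum_{n_0+B\le m<n}e_m+\Lambda_1\chi,
\qquad1\le\Lambda_1\lesssim1 .
\end{equation}
Note that the first constant contains no power of $\Lambda$.

\emph{Step 4. Closing the recursion.} We have
\[
W_n-\tW_n=-\sum_{k\le n}\gamma_k\Pi_{n,k}(u_k-\nu_k-\cA_{k/d}W_{k-1}).
\]
Let $n\le N\wedge\tau$. The terms with $k\le n_1$ contribute $\lesssim n_0^{3/2}d^{-1/2}\lesssim\chi$. For the other terms, $u_k-\nu_k=\E_{k-B}u_k$. By (ii), $|W_n-\tW_n|$ is therefore bounded by the right side of \eqref{eq:quad}, after enlarging the constants. The same holds for $|b_n-\bar b_{n/d}|$, by (ii) and Azuma's inequality.

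Let $F_n=D_n+\max_{k\le n}|W_k-\tW_k|$. By \eqref{eq:deloc}, $|KW_m|_4^2\lesssim d^{-1/4}+F_m^2$. After enlarging $\Lambda_1$, the three quantities just estimated are at most
\[
r_n=\frac Cd\sum_{m<n}(F_m+\Lambda_1F_m^2)+\Lambda_1(\chi+Z).
\]
If $r_n\le1$, then $|W_n|\le C$ gives $|\scp{W_n}{HW_n}-\tr(HS_{n/d})|\le Cr_n$, and hence $F_n\le Cr_n$.

Consider the event $\{C_1\Lambda_1^2(\chi+Z)\le\delta\}$ with a large constant $C_1$. On it, induction and the discrete Gronwall inequality show that $F_n\le\Lambda_1^{-1}$ and $r_n\le C\Lambda_1(\chi+Z)$ for all $n\le N\wedge\tau$. With \eqref{eq:deloc} we get $D_n+|KW_n|_\infty<\delta$ for these $n$. So $\tau\le N$ is possible only if $\tau=\tau'$. By \eqref{eq:Z} and Markov's inequality, the complement of the event has probability $\lesssim\chi/\delta$. Taking expectations completes the proof.
\end{proof}

\section{Gaussian comparison for one or two coordinates}\label{sec:gauss}

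This section compares the conditional moments of the updates with moments in the decoupled model. It uses only that the update is bounded and odd in the inputs.

Let $\cC$ be the set of symmetric matrices of size at most $p+2$ with spectrum in $[(2\kappa)^{-1},2\kappa]$. A \emph{$\Gamma$-batch} consists of $M$ vectors with law $\cN(0,\Gamma)$ and $M$ copies of $\xi$, all independent. We write $\E_\Gamma$ for the expectation over independent $\Gamma$-batches.

\begin{lemma}\label{le:tv}
Let $\Phi$ be a function of $L$ batches and let $\Gamma\in\cC$.
\begin{enumerate}[label=(\alph*)]
\item If $\E_{4\kappa I}\Phi^2<\infty$, then the derivatives of order $r\in\{1,2\}$ of $\Gamma\mapsto\E_\Gamma\Phi$ are bounded by $CL^r(\E_\Gamma\Phi^2)^{1/2}$.
\item Let $\Phi$ be bounded. Let $Z_k$ be $\cF_k$-measurable and, given $\cF_{k-1}$, a $\Gamma_{k-1}$-batch with $\Gamma_{k-1}\in\cC$. Then
\[
|\E\Phi(Z_1,\dots,Z_L)-\E_\Gamma\Phi|\le C\sup|\Phi|\sum_{k<L}\E|\Gamma_k-\Gamma| .
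\]
\end{enumerate}
\end{lemma}

\begin{proof}
A derivative of order $r$ of the product density is the density times a polynomial of $L^2$-norm at most $CL^r$. The Cauchy--Schwarz inequality gives (a). For (b), let $\Phi_k$ arise from $\Phi$ by integrating the last $L-k$ arguments as $\Gamma$-batches. Part (a) with $L=1$ gives
\[
|\E_{k-1}\Phi_k(Z_1,\dots,Z_k)-\Phi_{k-1}(Z_1,\dots,Z_{k-1})|\le C\sup|\Phi|\,|\Gamma_{k-1}-\Gamma| .
\]
Now sum over $k$.
\end{proof}

From now on $\cF_n$ is generated by $W_0$ and the first $n$ batches. For $J\subset\{1,\dots,d\}$ with $|J|\le2$, the conditional covariance of $(y_{k+1,\mu},(x^{(i)}_{k+1,\mu})_{i\in J})$ given $\cF_k$ is
\[
\Gamma_k^J=\begin{pmatrix}Q_k&(KW_k)_J\tp\\(KW_k)_J&K_{JJ}\end{pmatrix}.
\]
Fix $m$. We write $\E^\circ$ for the expectation in the decoupled model with parameters $(Q_m,b_m)$, where $z$ is substituted for $x$.

\begin{prop}\label{prop:local}
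Let $\Lambda_0\ge B$. Assume the following on an event in $\cF_m$.
\begin{itemize}
\item $\Gamma_k^J\in\cC$ for all $|J|\le2$ and $m\le k\le m+3B$, and $|u_n|_\infty\le\Lambda_0$ for $m<n\le m+3B$.
\item For each $i$ and $m+B\le n\le m+3B$ there is an $\cF_m$-measurable function $\Phi_n^{(i)}$ of $(y_{k,\mu},x_{k,\mu}^{(i)},\xi_{k,\mu})_{m<k\le n,\,\mu\le M}$. It is bounded by $\Lambda_0$, it changes sign when all $x^{(i)}_{k,\mu}$ do, and $\E_m|u_n^{(i)}-\Phi_n^{(i)}|\le\Lambda_0/d$.
\end{itemize}
Put $A^\circ_i=K_{ii}^{-1}\E^\circ\bigl[\Phi_{m+B}^{(i)}\sum_{m<k\le m+B}\sum_\mu z^{(i)}_{k,\mu}y_{k,\mu}\tp\bigr]Q_m^{-1}$. Then on this event, up to factors $C$ times an absolute power of $\Lambda_0$,
\begin{align}
\bigl|\E_mu_{m+B}-(A_i^\circ(KW_m)^{(i)})_{i\le d}\bigr|&\lesssim e_m,\label{eq:loc1}\\
|\E_m\scp{u_n}{Hu_{n'}}-\E^\circ\scp{\Phi_n}{H\Phi_{n'}}|&\lesssim d\,e_m&&(m+B\le n,n'\le m+2B,\ \|H\|\le1),\label{eq:loc2}\\
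\|\E_m[u_n\otimes u_n]\|&\lesssim\sqrt d&&(m+B\le n\le m+3B).\label{eq:loc3}
\end{align}
\end{prop}

\begin{proof}
Let $c_i=(KW_m)^{(i)}$ and $r_i=\sum_{k=m}^{m+3B}\E_m|(KW_k)^{(i)}-c_i|$. Since $|W_k-W_m|\lesssim d^{-1/2}$, we have $\sum_ir_i^2\lesssim d^{-1}$. Also $\sum_i|c_i|^2\le C$.

Let $\Phi$ be a component of $\Phi_n^{(i)}$, or the product of a component of $\Phi_n^{(i)}$ and one of $\Phi_{n'}^{(i')}$, with $n,n'\le m+2B$. Let $J$ be the set of rows involved. By Lemma~\ref{le:tv}(b),
\[
|\E_m\Phi-\E_{\Gamma_m^J}\Phi|\lesssim\Delta_m+\sum_{i\in J}r_i .
\]
Regard $\E_{\Gamma_m^J}\Phi$ as a function of the off-diagonal block $(c_i)_{i\in J}$. Its value at zero is $\E^\circ\Phi$, and its second derivatives are $\lesssim1$ by Lemma~\ref{le:tv}(a). Changing the sign of all $x$-variables changes the sign of this block. So the function is odd in the first case and even in the second.

In the first case, the gradient at $c_i=0$ of the logarithm of the density of one sample is $z^{(i)}Q_m^{-1}y/K_{ii}$. Taylor's formula gives
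\[
|\E_mu_{m+B}^{(i)}-A_i^\circ c_i|\lesssim\Delta_m+r_i+|c_i|^2+d^{-1}.
\]
The Euclidean norm over $i$ yields \eqref{eq:loc1}.

In the second case there is no linear term. Hence the block $(i,i')$ of $\E_m[u_n\otimes u_{n'}]-\E^\circ[\Phi_n\otimes\Phi_{n'}]$ is
\[
\lesssim\Delta_m+r_i+r_{i'}+|c_i|^2+|c_{i'}|^2+d^{-1}.
\]
The Frobenius norm of this matrix is therefore $\lesssim\sqrt d\,e_m$. Since $|H|\le\sqrt{dp}$, we obtain \eqref{eq:loc2}.

For $n=n'\le m+3B$ we repeat this argument with the pathwise bound $|Q_k-Q_m|\lesssim d^{-1/2}$ in place of $\Delta_m$. The Frobenius norm is then $\lesssim\sqrt d$. It remains to show $\|\E^\circ[\Phi_n\otimes\Phi_n]\|\lesssim1$.

Fix $V\in\R^{d\times p}$ and condition on all $y$ and $\xi$. Then $f_i=\scp{V^{(i)}}{\Phi_n^{(i)}}$ is a centered function of the standard Gaussian vector $(z^{(i)}_{k,\mu}/\sqrt{K_{ii}})_{k,\mu}$. Let $\mathsf C$ be the correlation matrix of $K$. Expanding in orthonormal Hermite polynomials with multi-index $\mathbf l$ gives
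\[
\E\Bigl(\sum_if_i\Bigr)^2=\sum_{\mathbf l\ne0}\sum_{i,i'}\mathsf C_{ii'}^{|\mathbf l|}\hat f_i(\mathbf l)\hat f_{i'}(\mathbf l)\le\|\mathsf C\|\sum_i\E f_i^2\lesssim|V|^2 .
\]
Here we used Schur's bound: entrywise powers of a correlation matrix have norm at most $\|\mathsf C\|\le\kappa^2$.
\end{proof}

\section{Memory estimates for the second moment process}\label{sec:memory}

This section bounds the influence of an old gradient on the update and deduces that the coefficients are Lipschitz. Unless stated otherwise, for $q=0$ the constants depend neither on $\beta$ nor on $\eps$. For $q\ge1$ they may depend on both.

For a scalar sequence $(g_k)$, with $v_n$ as in \eqref{eq:Xi}, put for $k\le n$
\[
\Xi_{n,k}=\frac{(1-\alpha)\alpha^{n-k}g_k}{\eps+\sqrt{v_n}},\qquad
U_n=\sum_{k\le n}\Xi_{n,k},\qquad
\pi_{n,k}=\frac{\sqrt{(1-\beta)\beta^{n-k}}\,|g_k|}{\eps+\sqrt{v_n}}\le1 .
\]
Thus $\Xi=\sum_{n\ge0}\Xi_{n,0}$. Let $U_n^B$ be $U_n$ computed after setting $g_k=0$ for $k\le n-B$. From $\alpha\le\bar\alpha\sqrt\beta$ and the subadditivity of the square root we get
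\begin{equation}\label{eq:path}
|\Xi_{n,k}|\le\frac{\bar\alpha^{n-k}\pi_{n,k}}{\sqrt{1-\beta}},\qquad
|U_n-U_n^B|\le\frac C{\sqrt{1-\beta}}\sum_{k\le n-B}\pi_{n,k}.
\end{equation}
An entry of the Adam direction $u_n$ equals $U_n(1+O(\bar\alpha^n+\beta^n))$, computed from the corresponding entries of $G_1,\dots,G_n$. Since $(1-\beta)/(1-\beta^n)\ge\max\{1/n,1-\beta\}$, we also have
\begin{equation}\label{eq:ubound}
|u_n|_\infty,\ |u_n^\out|_\infty\le(1-\bar\alpha)^{-1}\min\{n,(1-\beta)^{-1}\}^{1/2}.
\end{equation}

For $\Gamma\in\cC$, the density of $\cN(0,\Gamma)$ lies between constant multiples of the densities of $\cN(0,(2\kappa)^{-1}I)$ and $\cN(0,2\kappa I)$. Let $g$ be a gradient entry computed from a $\Gamma$-batch, with $|b|\le2\kappa$. Then
\begin{equation}\label{eq:good}
\E|g|^\rho\le C,\qquad\P(\eps+|g|\ge c)\ge c .
\end{equation}
For $q\ge1$ the second bound holds because $\eps>0$. For $q=0$ it follows from the comparison of densities, unless the relevant component of $s$ vanishes almost everywhere. In that case all gradients and updates of the column vanish, and we ignore the column from now on. Except where light tails are used, we take $\rho\le1$.

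Call a time $j$ \emph{good} if $\eps+|g_j|\ge c$. We have $\eps+\sqrt{v_n}\ge\sqrt{(1-\beta)\beta^{n-j}}(\eps+|g_j|)$. So a good time $j\in(k,n]$ implies
\begin{equation}\label{eq:pi}
\pi_{n,k}\le C\beta^{(j-k)/2}|g_k| .
\end{equation}
Suppose that the $g_k$ are independent and satisfy \eqref{eq:good}. A good time in $[(n+k)/2,n]$ is missing with probability at most $(1-c)^{(n-k)/2}$. As $\pi\le\pi^\rho$, it follows that
\begin{equation}\label{eq:forget}
\E\pi_{n,k}\le(1-c)^{(n-k)/2}+C\beta^{\rho(n-k)/4}\le Ce^{-c(1-\beta)(n-k)} .
\end{equation}

\begin{lemma}\label{le:lip}
On $\{Q\in\cC,\ |b|\le2\kappa\}$, the maps $\cA$, $\Sigma/d$ and $h$ are bounded and Lipschitz in the operator, trace and Euclidean norm respectively. The bounds do not depend on $d$. They depend on $\beta$ and $\eps$ as the constant in Theorem~\ref{thm:main} does.
\end{lemma}

\begin{proof}
We allow each time $k$ in the decoupled model its own covariance $Q^{[k]}\in\cC$. A superscript $[k]$ on $\Xi$ or $v$ means that $g_k$ has been replaced by $0$. We claim that every entry satisfies
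\begin{equation}\label{eq:infl}
\|\Xi-\Xi^{[k]}\|_{L^4}\le\iota_k,\qquad\sum_{k\in\Z}\iota_k\le L,
\end{equation}
with $L$ as in the statement and $\iota_k$ independent of the entry and of the covariances. Note that $\Xi^{[0]}=0$.

For $0\ne k\le n$, by \eqref{eq:path},
\begin{equation}\label{eq:crude}
|\Xi_{n,0}-\Xi_{n,0}^{[k]}|=|\Xi_{n,0}^{[k]}|\,\frac{\sqrt{v_n}-(v_n^{[k]})^{1/2}}{\eps+\sqrt{v_n}}\le\frac{\bar\alpha^n\pi_{n,k}}{\sqrt{1-\beta}} .
\end{equation}
The final bound also holds for $k=0$. By \eqref{eq:forget}, this proves \eqref{eq:infl} with $L=C(1-\beta)^{-3/2}$.

Now let $q=0$, let $s$ be light-tailed and let $\beta\ge1/2$. The last $\lfloor(1-\beta)^{-1}\rfloor$ gradients have weights at least $(1-\beta)/4$ in $v_n$. Apply Hoeffding's inequality and \eqref{eq:good}, which for $q=0$ holds with $\eps=0$. It follows that the event $\{v_n^{[k]}<c\}$ has probability at most $Ce^{-c/(1-\beta)}$ for a small $c$. On this event we use \eqref{eq:crude}. By H\"older's inequality and \eqref{eq:forget}, its total contribution to $L$ is at most $C(1-\beta)^{-3/2}e^{-c/(8(1-\beta))}\le C$. Off this event, the left side of \eqref{eq:crude} is at most $C\bar\alpha^n|g_0|$ for $k=0$, and at most $C\bar\alpha^n|g_0|(1-\beta)\beta^{n-k}g_k^2$ for $k\ne0$. The $L^4$-norms of these bounds have sum at most $C$. Hence \eqref{eq:infl} holds with $L=C$.

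By the duality between trace norm and operator norm, it suffices to study $\E\Phi$, where $\Phi$ is $\scp\Xi{H\Xi}/d$, an entry of $\Xi^{(i)}\sum_\mu z_{0,\mu}^{(i)}y_{0,\mu}\tp$, or an entry of $\Xi^\out$. Boundedness follows from \eqref{eq:infl} with $k=0$. Let $\Phi^{[k]}$ be the same expression with $\Xi^{[k]}$ in place of $\Xi$. It does not depend on the $y_{k,\mu}$, and $\|\Phi-\Phi^{[k]}\|_{L^2}\le C(1+L)\iota_k$. Apply Lemma~\ref{le:tv}(a) to $\Phi-\Phi^{[k]}$, given all other variables. It shows that changing $Q^{[k]}$ from $Q$ to $Q'$ changes $\E\Phi$ by at most $C(1+L)\iota_k|Q-Q'|$.

We make this change for one $k$ after another. If $y_{k,\mu}$ is realized as $(Q^{[k]})^{1/2}$ times a fixed standard Gaussian vector, then $\Xi$ converges almost surely along the way. Dominated convergence gives the Lipschitz bound in $Q$.

Finally let $q\ge1$, so that $\eps>0$. For two sequences $g,g'$,
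\begin{equation}\label{eq:epslip}
|\Xi_{n,0}(g)-\Xi_{n,0}(g')|\le C\bar\alpha^n\sum_{k\le n}\beta^{(n-k)/2}|g_k-g_k'| .
\end{equation}
The entries of $\Xi$ are bounded. So \eqref{eq:epslip} and the second condition in \eqref{eq:signal} give the Lipschitz bound in $b$. The factor $|y_{0,\mu}|$ is absorbed by taking $r=4\kappa$ in \eqref{eq:signal}.
\end{proof}

\section{Combining the estimates}\label{sec:combine}

This section checks the hypotheses of Proposition~\ref{prop:abstract} for Adam. In both proofs we run the algorithm with all gradient entries clipped to an interval $[-\Theta,\Theta]$, and $\tau'$ is at most the first time at which an entry is clipped. On $\{\tau>N\}$ the clipped algorithm coincides with Adam up to time $N$, so the conclusion of the proposition carries over. We call an error \emph{negligible} if it is $\lesssim d^{-4}$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
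Take $B=\lceil(1-\beta)^{-1}\ln^2d\rceil$, $\chi=d^{-1/4}$ and $\Theta=d^{20/\rho}$. Let $\tau'$ be the first clipping time, and let $\delta$ be a small constant depending on $p$ and $\kappa$. In this proof $\lesssim$ hides $C$ times an absolute power of $B$. We may assume that $d^{-1/4}$ times any such factor is small.

By Lemma~\ref{le:lip}, the regular solution is Lipschitz in time, and so are the coefficients along it. The bound \eqref{eq:ubound} gives condition (i) and the bound for $n\le n_0$. It also shows that on $\{\tau>m\}$ we have $\Gamma_k^J\in\cC$ and $|b_k|\le2\kappa$ for $m\le k\le m+3B$. By \eqref{eq:good},
\[
\P(\tau'=\tau\le N)\le Cd^2\Theta^{-\rho}\le C/d .
\]

\emph{Step 1. Reduction to a window.}
Let $m+B\le n\le m+3B$ and fix an entry. Given $\cF_m$, there is a good time in $[n-B/2,n]$ except with probability at most $(1-c)^{B/2}$. If there is one, then \eqref{eq:pi} gives
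\[
\sum_{k\le n-B}\pi_{n,k}\le C\Theta\beta^{B/4}/(1-\beta).
\]
Since $\beta^B\le e^{-\ln^2d}$, \eqref{eq:path} shows that $\E_m|u_n-U_n^B|$ is negligible for each entry.

Let $\Phi_n$ be $U_n^B$, computed from the clipped gradients with $b_m$ in place of $b_{k-1}$. If $q\ge1$, then $|b_{k-1}-b_m|\lesssim d^{-1}$. By \eqref{eq:signal} and \eqref{eq:epslip}, this substitution changes each entry by $\lesssim d^{-1}$ in conditional mean. Thus Proposition~\ref{prop:local} applies with $\Lambda_0\lesssim1$, and \eqref{eq:loc3} is condition (iv).

\emph{Step 2. Identification of the coefficients.}
In the decoupled model, each entry of $\Phi_n-U_n$ is negligible in $L^2$, by \eqref{eq:path}, \eqref{eq:good} and \eqref{eq:forget}. For fixed $k$, changing the sign of $(z_{k,\mu})_{\mu\le M}$ preserves the law, changes the sign of $g_k$, and leaves every $v_n$ unchanged. Therefore
\[
\E^\circ\Bigl[U_n^{(i)}\sum_\mu z^{(i)}_{k,\mu}y_{k,\mu}\tp\Bigr]=\E^\circ\Bigl[\Xi_{n,k}^{(i)}\sum_\mu z^{(i)}_{k,\mu}y_{k,\mu}\tp\Bigr],\qquad
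\E^\circ\scp{U_n}{HU_{n'}}=\sum_{k\le n\wedge n'}\E^\circ\scp{\Xi_{n,k}}{H\Xi_{n',k}} .
\]
We sum the first identity over $k$ and the second over $n'$, and use stationarity. Lags of size at least $B$ are negligible by \eqref{eq:path}. Hence $A_i^\circ-A_i(Q_m,b_m)$ is negligible, and so is
\[
\E^\circ\Bigl\langle U_n,H\Bigl(U_n+2\sum_{l=1}^{B-1}U_{n-l}\Bigr)\Bigr\rangle-\E^\circ\scp\Xi{H\Xi}
\]
for every test operator $H$.

For the remaining parameters, Step~1 and Lemma~\ref{le:tv}(b) with $J=\emptyset$ give $|\E_mu^\out_{m+B}-\E^\circ U^\out_{m+B}|\lesssim\Delta_m+d^{-1}$. Stationarity gives $\E^\circ U_n^\out=h(Q_m,b_m)$.

\emph{Step 3. Conclusion.}
By Lemma~\ref{le:lip}, replacing $(Q_m,b_m)$ by $(\bar Q_{m/d},\bar b_{m/d})$ changes $\cA$, $\Sigma/d$ and $h$ by at most $CD_m$. Together with \eqref{eq:loc1} and \eqref{eq:loc2}, this proves conditions (ii) and (iii) with $\Lambda\lesssim1$. Proposition~\ref{prop:abstract} gives the theorem.
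\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:long}]
We may assume that $a\le1/8$ and that $d$ is large. Take $B=\lceil\ln^2d\rceil$, $\chi=d^{-a/3}$, $\delta=\sqrt\chi$ and $\Theta=d^{\vartheta}$, where $\vartheta\in(0,a/20)$ is chosen at the end. Now $\lesssim$ hides $C$ times an absolute power of $B\Theta$. Since $s$ is light-tailed, the probability of clipping an entry and the effect of clipping on its moments decay faster than any power of $d$.

\emph{Step 1. The coefficients.}
By Lemma~\ref{le:tv}(a), the functions $\sigma^2(Q)$, $\E[sy\tp]$ and $\E[ss\tp]$ are Lipschitz on $\cC$. The components of $\sigma^2$ that we have not discarded are bounded below. With $P_i=\operatorname{diag}(\eps+\sqrt{K_{ii}\bar v})^{-1}$, the coefficients are
\[
A_i=P_i\,\E[sy\tp]Q^{-1},\qquad\Sigma_{ii'}=M^{-1}K_{ii'}P_i\,\E[ss\tp]P_{i'} .
\]
They are bounded and Lipschitz in $(Q,\bar v)$, uniformly in $\eps$. In particular $\bar Q_t$ is Lipschitz. With $\lambda=d\ln(1/\beta)$,
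\[
|\dot{\bar v}_t|=\frac\lambda{1-e^{-\lambda t}}\,|\sigma^2(\bar Q_t)-\bar v_t|\le(\lambda+t^{-1})\,C\min\{t,\lambda^{-1}\}\le2C .
\]
So the coefficients are Lipschitz along the solution.

\emph{Step 2. Concentration of $\hat v_n$.}
Let $w_{n,k}=(1-\beta)\beta^{n-k}/(1-\beta^n)$ and $v_n^*=\sum_{k=1}^nw_{n,k}\sigma^2(Q_{k-1})$. For $n\ge n_0$ we have $w_{n,k}\le1-\beta+1/n\le2d^{-a}$.

The second moment of $G_k^{(i)}$ given $\cF_{k-1}$ is an even function of $(KW_{k-1})^{(i)}$. By Lemma~\ref{le:tv}(a), it equals $K_{ii}\sigma^2(Q_{k-1})+O(\delta^2)$ as long as $D_{k-1}+|KW_{k-1}|_\infty\le\delta$. Let $\tau'$ be the first time at which an entry is clipped, or at which $n\ge n_0$ and
\[
\max_i|\hat v_n^{(i)}-K_{ii}v_n^*|>C_2\chi ,
\]
with a large constant $C_2$. By Azuma's inequality, the martingale part of an entry of $\hat v_n$ is at most $C\Theta^2d^{-a/2}\ln d\le\chi$, except with probability $d^{-10}$. Hence $\P(\tau'=\tau\le N)\le C/d$.

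\emph{Step 3. Conclusion.}
Let $m\ge n_0$ and work on $\{\tau>m\}$. For $m<n\le m+3B$ and all values of the clipped gradients, $|\hat v_n-\hat v_m|_\infty\lesssim d^{-a}$. So $\hat v_n$ is bounded below and $|u_n|_\infty\le C\Theta$. This is condition (i), and \eqref{eq:ubound} covers $n\le n_0$.

Proposition~\ref{prop:local} applies, with $\Lambda_0\lesssim1$, to
\[
\Phi_n=\frac{(1-\alpha)\sum_{l<B}\alpha^lG_{n-l}}{\eps+\sqrt{\hat v_n}},
\]
where $\hat v_n$ is regarded as a function of $\hat v_m$ and $G_{m+1},\dots,G_n$. This gives condition (iv). Replacing $\hat v_n^{(i)}$ by $K_{ii}v_m^*$ changes each entry of $\Phi_n$ by $\lesssim\chi$, uniformly in its arguments. After this replacement the denominators are constant. The computation in Step~2 of the previous proof then yields the coefficients of Step~1 at $(Q_m,v_m^*)$, with errors $\lesssim\chi$ in the drift and $\lesssim d\chi$ in the quadratic form.

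The weight $w_{m,k}$ is the mass that the average in \eqref{eq:long} at $t=m/d$ gives to $[(k-1)/d,k/d]$. Hence $|v_m^*-\bar v_{m/d}|\le C(D_m+d^{-1})$. Conditions (ii) and (iii) follow with $\Lambda\lesssim1$. Proposition~\ref{prop:abstract} gives $\err(H)\lesssim d^{-a/6}$, which is at most $Cd^{-a/7}$ if $\vartheta$ is small enough.
\end{proof}

\section{Proofs for the examples}\label{sec:examples}

This section analyzes the limit equation in the two examples. Both arguments use the shape of $\Xi$ as a function of $g_0$. For one entry, let $V_n=v_n^{[0]}$, which is independent of batch $0$. Then
\begin{equation}\label{eq:phi}
\Xi=\varphi(g_0),\qquad\varphi(g)=\sum_{n\ge0}\frac{(1-\alpha)\alpha^n\,g}{\eps+\sqrt{V_n+(1-\beta)\beta^ng^2}} .
\end{equation}

\subsection{Least squares}

\begin{proof}[Proof of Theorem~\ref{thm:ls}]
Fix $R>0$ and a row $i$, and let $z=(z_{0,\mu}^{(i)})_\mu\in\R^M$. As $\beta>0$, we have $V_n\ge\beta^nV_0>0$ almost surely. Every summand in \eqref{eq:phi} is increasing, and the first one gives
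\[
\varphi'(g_0)\ge\frac{(1-\alpha)V_0}{(\eps+\sqrt{v_0})^3},\qquad|\Xi^{(i)}|\ge\frac{(1-\alpha)|g_0|}{\eps+\sqrt{v_0}} .
\]
Gaussian integration by parts in $(y_{0,\mu})_\mu$ yields $A_i=\E[\varphi'(g_0)|z|^2]/(MK_{ii})$.

Put $\varrho=1+\sqrt R$. The variables $g_k/\varrho$ have bounded $\rho$-th moments, so $v_0/\varrho^2$ is tight, uniformly in $R$ and $i$. Given $|y|$ and $\xi$, we have $|y-\xi|=|y|+|\xi|$ with probability at least $1/2$. Hence $\P(|g_k|\ge c\varrho)\ge c$. Using $V_0\ge(1-\beta)\beta g_{-1}^2$, $\eps\le1$ and the boundedness of $\Xi$, we obtain
\[
\frac c{1+\sqrt R}\le A_i\le\frac C{\sqrt R},\qquad c\le\Sigma_{ii}\le C .
\]
By \eqref{eq:ode}, $\dot R_t=-2\eta\tr(K\operatorname{diag}(A_i)KS_t)+\eta^2\tr(K\Sigma)/d$. Since $S_t$ and $\Sigma$ are positive semidefinite,
\[
-C\eta\sqrt{R_t}+c\eta^2\le\dot R_t\le-\frac{c\eta R_t}{1+\sqrt{R_t}}+C\eta^2 .
\]
Thus $\min\{R_0,c\eta^2\}\le R_t\le C$. As $\tr S_t\le\kappa R_t$, the solution is global. Inserting $R_t\le C$ in the denominator gives \eqref{eq:ls}.

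If $\eps=0$, then $\Xi^{(i)}$ does not change when all $z^{(i)}_{k,\mu}$ are divided by $\sqrt{K_{ii}}$. This gives the stated form of $\cA$ and $\Sigma$. It follows that
\[
\frac d{dt}\tr(\mathsf D^{1/2}S_t)=-2\eta\,\mathsf a(R_t)R_t+\frac{\eta^2}d\,\Psi_{R_t}(1)\tr\mathsf D^{1/2},
\]
which proves \eqref{eq:equil}.
\end{proof}

\subsection{Single-index models}

\begin{proof}[Proof of Theorem~\ref{thm:index}]
We append $\theta_*$ to $W$ as a last column with zero signal. The growth assumptions imply \eqref{eq:signal}.

\emph{Step 1. The reduced equation.}
Since $K=I$, the matrix $A_i=A$ does not depend on $i$. By sign symmetry $\Sigma$ is block diagonal, with identical blocks. So \eqref{eq:ode} reduces to an equation for $(\bar Q,\bar b)$ that does not involve $d$. Write
\[
\bar Q=\begin{pmatrix}P+\omega\omega\tp&\omega\\\omega\tp&1\end{pmatrix}.
\]
Let $A'$ and $\Sigma'$ be the upper left $p\times p$ parts of $A$ and of a diagonal block of $\Sigma$. The last row of $A$ vanishes, and we find
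\[
\dot\omega=-\eta\lambda,\qquad\dot P=-\eta(A'P+P(A')\tp)+\eta^2\Sigma',\qquad\dot{\bar b}=-\eta h,\qquad\omega_0=0,\quad P_0=\varsigma^2I .
\]
Here
\begin{equation}\label{eq:lambda}
\lambda_j(\omega,P,b)=\E\bigl[\Xi^{(1,j)}\scp z{\boldsymbol\zeta}\bigr],
\end{equation}
where $z=(z^{(1)}_{0,\mu})_\mu$ and $\boldsymbol\zeta=(\zeta_\mu)_\mu$ collects the last components of the $y_{0,\mu}$.

Consider the set where $|\omega|,|P|,|b-b_0|\le1$ and $P\succ0$. There $\lambda,h,\Sigma'$ are bounded, because $\Xi$ is bounded. The matrix $A'$ is bounded too. Indeed, Gaussian integration by parts in the first $p$ components gives
\[
A'_{jl}=\E\sum_\mu z_\mu\,\partial\Xi^{(1,j)}/\partial y_{0,\mu}^{(l)},
\]
and $0\le\varphi'\le1/\eps$. By \eqref{eq:epslip}, $\lambda$ extends continuously to singular $P$.

\emph{Step 2. A nonzero drift at the origin gives recovery.}
Suppose that $\lambda_j^0:=\lambda_j(0,0,b_0)\ne0$ for all $j$. Choose a neighborhood of $(0,0,b_0)$ in which $\lambda_j/\lambda_j^0\ge1/2$ for all $j$. Let $T=t_0/\eta$. Up to time $T$, as long as the solution stays in this neighborhood,
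\[
|\omega_t|+|\bar b_t-b_0|\le Ct_0,\qquad e^{-Ct_0}\varsigma^2I\preceq P_t\preceq e^{Ct_0}(\varsigma^2+C\eta t_0)I .
\]
Choose $t_0$ small, and then $\varsigma$ and $\eta$ small. Then the solution stays in the neighborhood until time $T$, and it is regular for some $\kappa$ independent of $d$. Moreover $|\omega_T^{(j)}|\ge|\lambda_j^0|t_0/2$. So $(\omega_T^{(j)})^2/((\omega_T^{(j)})^2+(P_T)_{jj})$ is as close to one as we wish. Theorem~\ref{thm:main} gives the conclusion.

\emph{Step 3. The drift is nonzero for all $\eps$ outside a discrete set.}
At the origin, the signal of column $j$ is $s_\mu=(f(0,b_0)-Y_\mu)\,\partial_{y_j}f(0,b_0)$. With $\mathbf s=(s_\mu)_\mu$ we have $g_0=\scp{\mathbf s}z/M$ and
\[
\lambda_j^0=\sum_{n\ge0}(1-\alpha)\alpha^n\,\E\frac{g_0\scp z{\boldsymbol\zeta}}{\eps+\sqrt{v_n}} .
\]
This is a holomorphic function of $\eps$ in the right half-plane. As $\eps\to\infty$, it has the asymptotic expansion $\sum_l(-1)^lc_l\eps^{-l-1}$ with
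\[
c_l=\sum_{n\ge0}(1-\alpha)\alpha^n\,\E\bigl[g_0\scp z{\boldsymbol\zeta}v_n^{l/2}\bigr].
\]
Let $r$ be the least odd number with $\E[s_1^r\zeta_1]\ne0$. For odd $r'$, integration over $z$ gives
\[
\E\bigl[g_0^{r'}\scp z{\boldsymbol\zeta}\bigr]=r'!!\,M^{1-r'}\,\E\bigl[|\mathbf s|^{r'-1}s_1\zeta_1\bigr].
\]
Expand $|\mathbf s|^{r'-1}$ in powers of $s_1^2$. The last expectation vanishes for $r'<r$ and equals $\E[s_1^r\zeta_1]$ for $r'=r$. Next expand $v_n^{(r-1)/2}$ in powers of $g_0^2$, using that $V_n$ is independent of batch $0$. Only the top power contributes to $c_{r-1}$, so $c_{r-1}\ne0$. Hence $\lambda_j^0$ does not vanish identically in $\eps$. We take for $\mathcal E$ the union over $j$ of its zeros in $(0,\infty)$.

\emph{Step 4. Links without exceptional hyperparameters.}
Let $k\ge2$. By Lyapunov's convexity theorem, the range of an atomless finite vector measure is convex. So there is a Borel set $E\subset(0,\infty)$ with
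\[
\E[\mathrm{He}_l(\zeta)\1_E(\zeta)]=\tfrac13\E[\mathrm{He}_l(\zeta)\1_{\{\zeta>0\}}]\qquad(l<k).
\]
The link $Y=\operatorname{sign}(\zeta)(1-3\cdot\1_E(|\zeta|))$ then has information exponent at least $k$. It satisfies
\[
\E[Y\zeta\1_{\{|Y|=1\}}]=-\E[Y\zeta\1_{\{|Y|=2\}}]>0 .
\]
By \eqref{eq:phi}, the mean of $\varphi(g)$ over $(V_n)$ is $g$ times a strictly decreasing function of $|g|$. Integration over $z$ therefore gives $\lambda_j^0=\E[s_1\zeta_1\psi(|\mathbf s|)]$ with a strictly decreasing function $\psi$. Given the other samples, $\psi(|\mathbf s|)$ is strictly larger on $\{|Y_1|=1\}$ than on $\{|Y_1|=2\}$. Hence $\lambda_j^0\ne0$ for all $\alpha,\beta,M$ and all $\eps>0$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{BGJ21} G.~Ben Arous, R.~Gheissari, A.~Jagannath. Online stochastic gradient descent on non-convex losses from high-dimensional inference. \emph{J. Mach. Learn. Res.} 22 (2021).
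\bibitem{BGJ22} G.~Ben Arous, R.~Gheissari, A.~Jagannath. High-dimensional limit theorems for SGD: Effective dynamics and critical scaling. NeurIPS 2022.
\bibitem{CPPS} E.~Collins-Woodfin, C.~Paquette, E.~Paquette, I.~Seroussi. Hitting the high-dimensional notes: An ODE for SGD learning dynamics on GLMs and multi-index models. \emph{Inf. Inference} 13 (2024).
\bibitem{HighLine} E.~Collins-Woodfin et al. The high line: Exact risk and learning rate curves of stochastic adaptive learning rate algorithms. NeurIPS 2024.
\bibitem{DLS} A.~Damian, J.~D. Lee, M.~Soltanolkotabi. Neural networks can learn representations with gradient descent. COLT 2022.
\bibitem{DPLB} A.~Damian, L.~Pillaud-Vivien, J.~D. Lee, J.~Bruna. Computational-statistical gaps in Gaussian single-index models. COLT 2024.
\bibitem{Dandi} Y.~Dandi et al. The benefits of reusing batches for gradient descent in two-layer networks: Breaking the curse of information and leap exponents. ICML 2024.
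\bibitem{Defossez} A.~D\'efossez, L.~Bottou, F.~Bach, N.~Usunier. A simple convergence proof of Adam and Adagrad. \emph{Trans. Mach. Learn. Res.} (2022).
\bibitem{DDJ} S.~Dereich, T.~Do, A.~Jentzen. Uniform a priori bounds and error analysis for the Adam stochastic gradient descent optimization method. arXiv:2603.18899.
\bibitem{DDJW} S.~Dereich, T.~Do, A.~Jentzen, P.~von Wurstemberger. Adam symmetry theorem: Characterization of the convergence of the stochastic Adam optimizer. arXiv:2511.06675.
\bibitem{DJ24} S.~Dereich, A.~Jentzen. Convergence rates for the Adam optimizer. arXiv:2407.21078.
\bibitem{DJ26} S.~Dereich, A.~Jentzen. Convergence rates for the RMSprop optimizer with full control of the hyperparameters. arXiv:2608.30382.
\bibitem{Freedman} D.~A. Freedman. On tail probabilities for martingales. \emph{Ann. Probab.} 3 (1975).
\bibitem{Gao} Y.~Gao. On the global convergence of stochastic Adam for physics-informed neural networks. arXiv:2611.11905.
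\bibitem{JJS} A.~Jagannath, T.~Jones-McCormick, V.~Sarangian. High-dimensional limit theorems for SGD: Momentum and adaptive step-sizes. Preprint, 2025.
\bibitem{JMS} N.~Joshi, T.~Misiakiewicz, N.~Srebro. On the complexity of learning sparse functions with statistical and gradient queries. NeurIPS 2024.
\bibitem{Adam} D.~P. Kingma, J.~Ba. Adam: A method for stochastic optimization. arXiv:1412.6980.
\bibitem{LOSW} J.~D. Lee, K.~Oko, T.~Suzuki, D.~Wu. Neural network learns low-dimensional polynomials with SGD near the information-theoretic limit. NeurIPS 2024.
\bibitem{Malladi} S.~Malladi, K.~Lyu, A.~Panigrahi, S.~Arora. On the SDEs and scaling rules for adaptive gradient algorithms. arXiv:2205.10287.
\bibitem{Pinelis} I.~Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.} 22 (1994).
\bibitem{Reddi} S.~J. Reddi, S.~Kale, S.~Kumar. On the convergence of Adam and beyond. arXiv:1904.09237.
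\bibitem{RV} M.~Rudelson, R.~Vershynin. Hanson--Wright inequality and sub-gaussian concentration. \emph{Electron. Commun. Probab.} 18 (2013).
\bibitem{SS} D.~Saad, S.~A. Solla. On-line learning in soft committee machines. \emph{Phys. Rev. E} 52 (1995).
\bibitem{RMS} T.~Tieleman, G.~Hinton. Lecture 6.5: RMSProp. \emph{Coursera: Neural Networks for Machine Learning}, 2012.
\bibitem{XMAP} K.~L. Xiao, N.~Marshall, A.~Agarwala, E.~Paquette. Exact risk curves of signSGD in high-dimensions: Quantifying preconditioning and noise-compression effects. arXiv:2411.12135.
\bibitem{YL} G.~Yang, E.~Littwin. Tensor programs IVb: Adaptive optimization in the infinite-width limit. arXiv:2308.01814.
\bibitem{Zhang} Y.~Zhang, B.~Li, C.~Chen, Z.-Q. Luo, R.~Sun. Adam converges without any modification on update rules. arXiv:2603.02092.
\end{thebibliography}
\end{document}
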